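# Dimension-Free, Localized Risk Bounds for Learning with a Wasserstein Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein loss lets a multi-label learner exploit a metric on its $K$ labels. The risk bound of Frogner et al. for softmax predictors trained with this loss grows linearly in $K$, and it sees the metric only through its diameter $C_M$. Later contraction inequalities reduce the factor $K$, but the strongest of them introduce logarithms. We prove that empirical risk minimization has excess risk $O(\rho\varepsilon+C_M\varepsilon^2)$. Here $\varepsilon$ is the worst-case Rademacher complexity of the scores, viewed as one scalar class, plus the usual confidence term. The scale $\rho$ measures the spread of the labels and the transport cost of near-optimal predictors. The bound holds for every ground metric and every class of scores, with no factor depending on $K$ and no logarithm of the sample size. For one-hot labels and small optimal risk it gives a fast rate. We show that the leading term is optimal up to a universal constant.

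## 1 Introduction

We study the prediction of a probability distribution over $K$ labels that carry a ground metric. Frogner, Zhang, Mobahi, Araya-Polo and Poggio [1] proposed to score such a prediction by the cost of transporting it to the observed label. They considered a softmax applied to a class $\mathcal H^o$ of score functions. Their main theorem bounds the excess $W_1$ risk of empirical risk minimization (ERM) on $N$ examples, with probability $1-\delta$, by

$$
32\,K\,C_M\,\mathfrak R_N(\mathcal H^o)+2C_M\sqrt{\frac{\log(1/\delta)}{2N}}. \tag{1}
$$

Here $C_M$ is the diameter of the label space and $\mathfrak R_N(\mathcal H^o)$ is the Rademacher complexity of one output coordinate.

Both $K$ and $C_M$ are large in the problems for which the loss was designed. The tag prediction experiment of [1] has $K=1000$ and $N=10{,}000$. A good predictor also makes mostly semantically small errors, so it moves mass over distances far below $C_M$. In this paper we remove the factor $K$ and replace $C_M$, in the leading term, by the scale at which transport takes place.

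As an illustration, take a linear softmax model with inputs in the unit ball and a weight matrix of Frobenius norm at most $B\ge1$. Let $L^*$ be the best risk in the class. Let $\rho_Y$ be the root mean square spread of the labels, which is zero for one-hot labels. At fixed confidence, and with $\mathsf L=\log(eBNK)$, the available analyses give the following.

| Analysis | Labels | Order of the excess risk |
|---|---|---|
| Frogner et al. [1] | any | $C_MKB/\sqrt N$ |
| Euclidean contraction [2, 3] | any | $C_M\sqrt K\,B/\sqrt N$ |
| Sup-norm contraction [4, 6] | any | $C_M\mathsf L^{3/2}B/\sqrt N$ |
| Optimistic bound [6] | one-hot | $\sqrt{C_ML^*}\,\mathsf L^{3/2}B/\sqrt N+C_M\mathsf L^3B^2/N$ |
| Theorem 4.1 | any | $(\rho_Y+\sqrt{C_ML^*})B/\sqrt N+C_MB^2/N$ |

Our contributions are three. We prove a contraction inequality for the softmax in which the Lipschitz constant of the loss is replaced by an average of label-dependent costs under the predicted distribution. We derive from it a localized risk bound for the Wasserstein loss, together with a guarantee for multiclass classification. Finally, we give lower bounds that match the leading term and apply to every learning rule.

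## 2 Related work

The vector contraction inequality of Maurer [2] and Cortes et al. [3] applies to losses that are Lipschitz in the Euclidean norm of the scores. The Wasserstein loss of a softmax is also Lipschitz in the sup norm, and the strongest earlier bounds known to us use this fact. Foster and Rakhlin [5] obtain $\sqrt K$ times the worst-case complexity of a coordinate, multiplied by a logarithm to a power slightly above $3/2$. Lei et al. [4] treat the scores as one scalar class on input–label pairs, as we do, and lose a factor $\mathsf L^{3/2}$.

The closest result to ours is that of Reeve and Kabán [6]. They extend [4] to general bounded classes and, following Srebro, Sridharan and Tewari [7], prove optimistic rates for self-bounding losses. These include the Wasserstein loss with one-hot labels. We remove their logarithmic factors and their boundedness assumption, and our localization covers arbitrary label distributions. Luise et al. [8] prove rates for a different, kernel-based estimator with Sinkhorn losses, under regularity assumptions on the data.

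Several ingredients of our proof are borrowed. Lemma A.1 is the coordinate-by-coordinate argument used in [2]. Lemma A.3 is a version of the separating-tree entropy bound of Mendelson and Vershynin [9] and Rudelson and Vershynin [10]. We bound shattering by Rademacher complexity as in [7], and we localize as in [13]. Chaining with brackets goes back to Ossiander [11], and the multiplicative stability of logistic weights is familiar from Bach [12]. The new steps are a coarse-to-fine cover whose reference measure follows the current approximation, and its use in a contraction argument whose weights depend on the hypothesis.

## 3 Learning with a Wasserstein loss

### 3.1 Problem setup and notation

The label set $[K]=\{1,\dots,K\}$, with $K\ge2$, carries a metric $d$. Fix $p\ge1$, and put $M_{kl}=d(k,l)^p$ and $C_M=\max_{k,l}M_{kl}$. For $q,y$ in the probability simplex $\Delta^K$,

$$
W_p^p(q,y)=\min\{\langle P,M\rangle:\ P\in\mathbb R_+^{K\times K},\ P\mathbf 1=q,\ P^\top\mathbf 1=y\}.
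$$

The softmax is $\mathfrak s(o)_k=e^{o_k}/\sum_le^{o_l}$. The hypothesis space is $\mathcal H=\mathfrak s\circ\mathcal H^o$, where $\mathcal H^o$ is a class of maps $\mathcal X\to\mathbb R^K$. For a distribution on $\mathcal X\times\Delta^K$, write

$$
\ell_h(x,y)=W_p^p(h(x),y),\qquad R(h)=\mathbb E\,\ell_h,\qquad L^*=\inf_{h\in\mathcal H}R(h).
$$

The average over $N$ i.i.d. examples is $\hat{\mathbb E}$, and $\hat h$ is any minimizer of $\hat{\mathbb E}\ell_h$ over $\mathcal H$. We make the usual measurability assumptions, which hold for countable classes. The $\sigma_i$ are independent uniform signs. The letter $C$ denotes a universal constant that may change from line to line.

**Definition 3.1 (Score complexity).**

$$
\mathfrak L_N=\sup_{(x_1,k_1),\dots,(x_N,k_N)\in\mathcal X\times[K]}\ \mathbb E_\sigma\sup_{f\in\mathcal H^o}\frac1N\sum_{i=1}^N\sigma_if_{k_i}(x_i).
$$

Repetitions are allowed, and $\mathcal X$ may be restricted to the support of the inputs. Each example contributes a single score. The bounds of [4, 6] are stated in terms of $\sqrt K\,\mathfrak L_{NK}$. Repeating each pair $K$ times and applying Khintchine's inequality shows that $\mathfrak L_N\le\sqrt{2K}\,\mathfrak L_{NK}$.

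### 3.2 The scale of transport

The *spread* of a label is $\mathrm{sp}(y)=y^\top My$ when $p=1$. This is the mean distance between two independent draws from $y$. When $p>1$ we put $\mathrm{sp}(y)=\max\{M_{kl}:k,l\in\operatorname{supp}y\}$. One-hot labels have spread zero.

**Definition 3.2 (Transport scale).** Let $\rho=\rho_Y+\rho_{\mathcal H}$, where

$$
\rho_Y^2=\mathbb E\,\mathrm{sp}(y)^2,\qquad 
\rho_{\mathcal H}^2=\sup_{h\in\mathcal H}\big\{\mathbb E\,\ell_h^2-C_M(R(h)-L^*)\big\}.
$$

The second quantity is a second moment of the loss in which suboptimal predictors are discounted. Since $0\le\ell_h\le C_M$,

$$
0\le\rho_{\mathcal H}^2\le\min\Big\{C_ML^*,\ \sup_{h}\mathbb E\,\ell_h^2\Big\},\qquad \rho\le2C_M. \tag{2}
$$

## 4 Statistical properties of the Wasserstein loss

**Theorem 4.1.** Let $\delta\in(0,1)$ and $\varepsilon=2^{p-1}\mathfrak L_N+\sqrt{\log(e/\delta)/N}$. With probability at least $1-\delta$,

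$$
R(\hat h)-L^*\le C\big(\rho\,\varepsilon+C_M\varepsilon^2\big)\le C\Big[\big(\rho_Y+\sqrt{C_ML^*}\big)\varepsilon+C_M\varepsilon^2\Big]. \tag{3}
$$

The constant $C$ is universal.

The excess risk never exceeds $C_M$, so (3) always gives $O(C_M\varepsilon)$. It gives more when the labels are concentrated and the class contains a good predictor. If $\rho_Y\le C_M\varepsilon$ and $L^*\le C_M\varepsilon^2$, the rate is $C_M\varepsilon^2$.

The theorem rests on the following inequality, proved in Appendix A.

**Theorem 4.2 (Weighted softmax contraction).** Let $x_1,\dots,x_N\in\mathcal X$ and $c_1,\dots,c_N\in\mathbb R_+^K$. Suppose $\mathfrak L_N<\infty$, and let $\varphi_i:\Delta^K\to\mathbb R$ satisfy

$$
|\varphi_i(q)-\varphi_i(q')|\le\sum_kc_{ik}|q_k-q'_k|\qquad\text{for all }q,q'.
$$

Then, for every nonempty $\mathcal G\subseteq\mathcal H$,

$$
\mathbb E_\sigma\sup_{h\in\mathcal G}\frac1N\sum_{i=1}^N\sigma_i\varphi_i(h(x_i))
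\le C\,\mathfrak L_N\,\sup_{h\in\mathcal G}\Big(\frac1N\sum_{i=1}^N\langle c_i,h(x_i)\rangle^2\Big)^{1/2}. \tag{4}
$$

For $W_1$ we take $c_i=My_i$. A label far from $y_i$ then enters (4) only in proportion to the probability that the predictor gives it.

To compare with (1) and with [5], let $\bar{\mathfrak R}_n$ be the largest empirical Rademacher complexity of a coordinate class $\{f_k:f\in\mathcal H^o\}$, over all $k$ and all samples of size $n$.

**Proposition 4.3.** Every class satisfies $\mathfrak L_N\le3\min\{\sqrt K\,\bar{\mathfrak R}_N,\ \bar{\mathfrak R}_{\lceil N/K\rceil}\}$. If $f_k(x)=\langle\theta_k,x\rangle$ in a Hilbert space, with $\|x\|\le1$ and $\sum_k\|\theta_k\|^2\le B^2$, then $\mathfrak L_N\le B/\sqrt N$.

For multiclass classification, [1] bounds the expected distance from the most probable label to the true one by $KL^*$ plus $K$ times (1). A decoder that uses the ground metric avoids these additional factors of $K$.

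**Proposition 4.4.** Let $p=1$, and let $y$ be the one-hot vector of the true class $\kappa$. Predict $\hat\kappa(x)\in\arg\min_k\sum_l\hat h(x)_l\,d(l,k)$. With probability at least $1-\delta$,

$$
\mathbb E_{x,\kappa}\,d(\hat\kappa(x),\kappa)\le3L^*+C\,C_M\Big(\mathfrak L_N^2+\frac{\log(e/\delta)}N\Big).
$$

## 5 Sharpness of the bounds

Both parts of $\rho$ are needed, whatever the ground metric. The learning rules below may be randomized and may predict outside $\mathcal H$.

**Proposition 5.1.** Let $p=1$ and fix any ground metric. Let $1\le m\le N$ be integers, $\lambda=\sqrt{m/N}$ and $\beta\in[\lambda^2,1]$. For each of (a) and (b) there is a class with $\mathfrak L_N\le\lambda$ on which every learning rule has the stated property.

(a) For some distribution with one-hot labels and $L^*\le\beta C_M$, its expected excess risk is at least $\sqrt\beta\,C_M\lambda/100$.

(b) For some distribution with $L^*=0$ and $\rho_Y\le\beta C_M$, its expected excess risk is at least $\beta\,C_M\lambda/100$.

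Part (a) matches (3) over the whole range from the slow rate $C_M\lambda$ to the fast rate $C_M\lambda^2$. Part (b) matches (3) for $\beta\ge\lambda$. It shows that diffuse labels can prevent a fast rate even when the class contains a perfect predictor.

The complexity $\mathfrak L_N$ is a worst case over inputs, like those in [4, 5, 6], while (1) uses an average. The two bounds are therefore not ordered for every distribution. Some such change is unavoidable. Appendix D shows that the factor $K$ cannot be reduced if one keeps the average complexity of a coordinate, and that $\sqrt K$ is optimal in terms of $\bar{\mathfrak R}_N$. It also shows that Lipschitz continuity in the sup norm alone cannot give a contraction inequality free of $K$.

## 6 Conclusions and future work

The excess Wasserstein risk of ERM over softmax predictors is controlled by one scalar complexity and by the scale of transport, with no further dependence on the number of labels. Our universal constants are large, and we have not tried to optimize them. We do not claim that the second-order term is sharp when $L^*$ is much smaller than $C_M\mathfrak L_N^2$. The analysis concerns the exact loss on normalized measures, and it would be useful to extend it to the relaxed loss that [1] introduces for unnormalized ones.

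## Appendix A. Weighted softmax contraction

This section proves Theorem 4.2. There are finitely many sign patterns, so it suffices to treat finite $\mathcal G$. By continuity we may then assume that all $c_{ik}>0$.

Let $Z=[N]\times[K]$. Choose a score function $f$ for each member of $\mathcal G$, and let $T\subset\mathbb R^Z$ be the finite set of arrays $t(i,k)=f_k(x_i)$. Row $i$ of $t$ is $t_i$. Put

$$
D=8N\mathfrak L_N^2 .
$$

### A.1 Comparison of Rademacher averages

**Lemma A.1.** Let $\psi_i:T\to\mathbb R$ be fixed functions. Let $\xi_i:T\to\mathbb R$ be independent integrable random functions, independent of the signs. If $|\psi_i(t)-\psi_i(t')|\le\mathbb E|\xi_i(t)-\xi_i(t')|$ for all $i,t,t'$, then

$$
\mathbb E\max_t\sum_i\sigma_i\psi_i(t)\le\mathbb E\max_t\sum_i\sigma_i\xi_i(t).
$$

*Proof.* For any $F:T\to\mathbb R$,

$$
\begin{aligned}
\mathbb E\max_t\{F(t)+\sigma_i\psi_i(t)\}
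&=\tfrac12\max_{t,t'}\{F(t)+F(t')+|\psi_i(t)-\psi_i(t')|\}\\
&\le\tfrac12\,\mathbb E\max_{t,t'}\{F(t)+F(t')+|\xi_i(t)-\xi_i(t')|\}
=\mathbb E\max_t\{F(t)+\sigma_i\xi_i(t)\}.
\end{aligned}
$$

Replace the terms one at a time, conditioning on the others. ∎

For deterministic $\xi_i$ this is the scalar contraction principle. In particular, deleting terms cannot increase a Rademacher average.

**Lemma A.2.** For all $z_1,\dots,z_N\in Z$ and $b\in\mathbb R_+^N$,

$$
\mathbb E\max_t\sum_i\sigma_ib_i\,t(z_i)\le\sqrt D\,\|b\|_2 .
$$

*Proof.* By homogeneity assume $\|b\|_2^2=N$. Let $S_1,\dots,S_N$ be independent, with $S_i$ a sum of $\lceil b_i^2\rceil$ independent signs. Khintchine's inequality [14] gives $\mathbb E|S_i|\ge b_i/\sqrt2$. By scalar contraction, Jensen's inequality and the symmetry of $S_i$, the left side is at most $\sqrt2\,\mathbb E\max_t\sum_iS_it(z_i)$.

This last sum has at most $2N$ signed terms. Splitting it into two sums of at most $N$ terms gives the bound $2\sqrt2N\mathfrak L_N=\sqrt{DN}$. ∎

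A class $G$ *shatters* points $(z_l)_{l\in I}$ with gap $\gamma$ and thresholds $(a_l)_{l\in I}$ if, for each $I'\subseteq I$, some $g\in G$ has $g(z_l)\ge a_l+\gamma$ on $I'$ and $g(z_l)\le a_l$ on $I\setminus I'$. Shattered points are necessarily distinct. Let $\mathrm{fat}_\gamma(G)$ be the largest number of points shattered with gap $\gamma$.

If $T$ shatters $n\le N$ points with gap $\gamma$, Lemma A.2 gives $n\gamma/2\le\sqrt{Dn}$. When $4D/\gamma^2<N$, this excludes $n=N$, and hence every larger $n$. Therefore

$$
\mathrm{fat}_\gamma(T)\le4D/\gamma^2\qquad\text{for }\gamma>2\sqrt{D/N}. \tag{5}
$$

Lemma A.2 with a single nonzero $b_i$ also gives

$$
\|t-t'\|_\infty\le2\sqrt D\qquad\text{for }t,t'\in T. \tag{6}
$$

### A.2 Covering with a moving reference measure

The next lemma follows the method of [9, 10]. What matters later is that the exponent $3/2$ is below $2$.

**Lemma A.3.** Let $G$ be a nonempty finite class of functions $Z\to[-1,1]$, let $\nu$ be a probability measure on $Z$, and let $\lambda\ge1$. There is $G'\subseteq G$ with

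$$
\log|G'|\le C\,\mathrm{fat}_{1/16}(G)\,\lambda^{3/2}
$$

such that every $g\in G$ has some $g'\in G'$ with $\nu(|g-g'|>1/2)\le e^{-\lambda}$.

*Proof.* Put $\eta=e^{-\lambda}$. Take a maximal $G'\subseteq G$ whose distinct members satisfy $\nu(|g-g'|>1/2)>\eta$. It has the covering property. We may assume $m=|G'|\ge2$.

Draw $n=\lceil16\eta^{-1}\log m\rceil$ points independently from $\nu$. By Chernoff's bound, the probability that a given pair differs by more than $1/2$ at fewer than $\eta n/2$ of them is at most $e^{-\eta n/8}\le m^{-2}$. We can therefore fix $z_1,\dots,z_n$ so that every pair differs by more than $1/2$ at $\eta n/2$ or more indices.

For nonempty $A\subseteq G'$, let $\mathcal N(A)$ count the pairs $(I,a)$, with $I\subseteq[n]$ and $a\in\{-1,-\frac{15}{16},\dots,\frac{15}{16}\}^I$, such that $A$ shatters $(z_l)_{l\in I}$ with gap $1/16$ and thresholds $a$. The empty set counts once. We claim that

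$$
\mathcal N(A)\ge|A|^\alpha,\qquad\alpha=(\log_2(16/\eta))^{-1/2}. \tag{7}
$$

We use induction on $|A|$, the case $|A|=1$ being clear. If $|A|\ge2$, two independent uniform elements of $A$ are distinct with probability at least $1/2$. So at some index $l$ they differ by more than $1/2$ with probability at least $\eta/4$.

Let $X=g(z_l)$ for uniform $g\in A$, and let $\mu$ be a median of $X$. Then $\mathbb P(|X-\mu|>1/4)\ge\eta/8$. The count $\mathcal N$ is invariant under $g\mapsto-g$, so we may assume $\mathbb P(X>\mu+1/4)\ge\eta/16$.

Let $\theta_0$ be the least multiple of $1/16$ that is at least $\mu$. For $s=0,1,2$ put $\theta_s=\theta_0+s/16$ and $P_s=\mathbb P(X>\theta_s)$. Then $P_0\le1/2$ and $P_2\ge\eta/16=2^{-1/\alpha^2}$. Some $s\in\{0,1\}$ has $P_{s+1}^\alpha\ge P_s$, because otherwise $P_2^{\alpha^2}<P_1^\alpha<P_0\le1/2$. For this $s$, the sets

$$
A_-=\{g\in A:g(z_l)\le\theta_s\},\qquad A_+=\{g\in A:g(z_l)>\theta_{s+1}\}
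$$

are nonempty and disjoint, and

$$
|A_-|^\alpha+|A_+|^\alpha=|A|^\alpha\big((1-P_s)^\alpha+P_{s+1}^\alpha\big)\ge|A|^\alpha .
$$

A pair $(I,a)$ counted for $A_-$ or for $A_+$ is counted for $A$. If it is counted for both, then $l\notin I$, since otherwise $a_l<\theta_s$ and $a_l>\theta_{s+1}$. Adjoining $l$ with threshold $\theta_s$ then gives, injectively, a pair counted for $A$ and for neither of $A_\pm$. Thus $\mathcal N(A)\ge\mathcal N(A_-)+\mathcal N(A_+)$, which proves (7).

Let $F\le\mathrm{fat}_{1/16}(G)$ be the largest $|I|$ counted for $G'$. By (7), $F\ge1$ and

$$
m^\alpha\le\sum_{s\le F}\binom ns32^s\le(32en/F)^F .
$$

Since $n\le17\eta^{-1}\log m$, the number $x=\alpha\log m/F$ satisfies $x\le\log x+\log\frac{544e}{\alpha\eta}$. Using $\log x\le x/2$ gives $x\le C\lambda$. Finally, $1/\alpha\le C\sqrt\lambda$. ∎

We need a cover that is accurate under a measure depending on the array being covered. We obtain it by updating the measure at each scale.

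**Lemma A.4.** Let $(\nu_u)_{u\in\mathbb R^Z}$ be probability measures on $Z$ with $\nu_u\le e^{12\|u-u'\|_\infty}\nu_{u'}$ for all $u,u'$. Let $j\ge0$ be an integer with $2^{-j}>16\sqrt{D/N}$. There is a set $U_j\subset\mathbb R^Z$ with $\log|U_j|\le CDe^{2j}$ and the following property. For each $t\in T$ there are $u\in U_j$ and $\bar t\in\mathbb R^Z$ with $\|\bar t-u\|_\infty\le2^{-j}$ and

$$
\sum_{z:\,t(z)\ne\bar t(z)}\nu_{\bar t}(z)\,e^{4|t(z)-\bar t(z)|}\le e^{-8-8j}. \tag{8}
$$

*Proof.* Write $[\cdot]_r$ for entrywise clipping to $[-r,r]$. Let $\Gamma\ge\max\{2,2\sqrt D\}$ be a power of two, and let $u^\Gamma$ be a fixed element of $T$. For $\gamma=\Gamma,\Gamma/2,\dots,2^{1-j}$ we pass from $u^\gamma$ to $u^{\gamma/2}$ as follows. Apply Lemma A.3 with

$$
G=\{[(t'-u^\gamma)/\gamma]_1:t'\in T\},\qquad\nu=\nu_{u^\gamma},\qquad\lambda_\gamma=37\gamma+9j+8 .
$$

The resulting cover depends on $t$ only through $u^\gamma$. Let $g'$ be a member of it that approximates $[(t-u^\gamma)/\gamma]_1$, and set $u^{\gamma/2}=u^\gamma+\gamma g'$. Let $u$ be the final array, let $U_j$ be the set of its values as $t$ varies, and put $\bar t=u+[t-u]_{2^{-j}}$.

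*Cardinality.* Translation and clipping do not increase the shattering dimension. Since $\gamma/16>2\sqrt{D/N}$, (5) gives $\mathrm{fat}_{1/16}(G)\le1024D/\gamma^2$. Multiplying the numbers of choices at the successive steps,

$$
\log|U_j|\le CD\sum_\gamma\frac{(\gamma+j+1)^{3/2}}{\gamma^2}\le CD(j+1)^{3/2}4^j\le CDe^{2j}.
$$

The sum converges geometrically at large $\gamma$, so the bound does not depend on $\Gamma$.

*Accuracy.* Let

$$
E_\gamma=\{z:|t(z)-u^\gamma(z)|\le\gamma,\ |t(z)-u^{\gamma/2}(z)|>\gamma/2\}.
$$

No clipping occurs on $E_\gamma$ at step $\gamma$, so $\nu_{u^\gamma}(E_\gamma)\le e^{-\lambda_\gamma}$. If $t(z)\ne\bar t(z)$, then $|t(z)-u(z)|>2^{-j}$, while $|t(z)-u^\Gamma(z)|\le\Gamma$ by (6). Hence $z$ lies in some $E_\gamma$.

Summing the increments gives $\|\bar t-u^\gamma\|_\infty\le2\gamma$. Thus $\nu_{\bar t}\le e^{24\gamma}\nu_{u^\gamma}$, and $|t-\bar t|\le3\gamma$ on $E_\gamma$. The left side of (8) is therefore at most

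$$
\sum_\gamma e^{36\gamma-\lambda_\gamma}=e^{-8-9j}\sum_\gamma e^{-\gamma}\le(j+1)e^{-8-9j}\le e^{-8-8j}.\qquad∎
$$

### A.3 Softmax weights

For $u\in\mathbb R^Z$ define

$$
a_i(u)=\langle c_i,\mathfrak s(u_i)\rangle,\qquad w_{ik}(u)=\big(c_{ik}+a_i(u)\big)\,\mathfrak s(u_i)_k .
$$

Row $i$ of $w(u)$ sums to $2a_i(u)$. We measure arrays in the norm $\|v\|=\big(\sum_i(\sum_k|v_{ik}|)^2\big)^{1/2}$ and put

$$
V=\max_{t\in T}\|w(t)\|=2\max_{t\in T}\|a(t)\|_2 .
$$

Changing $u$ by at most $r$ in sup norm changes each softmax entry, and so each $a_i$, by a factor of at most $e^{2r}$. Hence, entrywise,

$$
w(u)\le e^{4\|u-u'\|_\infty}w(u'). \tag{9}
$$

**Lemma A.5.** Let $j$ be as in Lemma A.4. There is a set $U_j$ with $\log|U_j|\le CDe^{2j}$ such that each $t\in T$ has an array $u_j\in U_j$ and an array $\bar w_j$ with

$$
e^{-4\cdot2^{-j}}w(u_j)\le\bar w_j\le e^{4\cdot2^{-j}}w(u_j),\qquad\|w(t)-\bar w_j\|\le e^{-4j}V .
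$$

*Proof.* Apply Lemma A.4 to

$$
\nu_u(i,k)=\frac{a_i(u)\,w_{ik}(u)}{2\|a(u)\|_2^2}.
$$

These are probability measures, and they satisfy the hypothesis by the estimates just given. Take $u_j=u$ and $\bar w_j=w(\bar t)$. The first assertion follows from (9).

Fix a row and drop its index. Write $q=\mathfrak s(t)$, $\bar q=\mathfrak s(\bar t)$, $a=a(t)$, $\bar a=a(\bar t)$ and $\Delta=t-\bar t$. Let $\mu_k=w_k(\bar t)/(2\bar a)$. This is a probability vector with $\bar q_k\le2\mu_k$ and $c_k\bar q_k\le2\bar a\mu_k$. Put

$$
\beta=\sum_{k:\Delta_k\ne0}\mu_ke^{|\Delta_k|},\qquad Q=\sum_k\bar q_ke^{\Delta_k}.
$$

Then $|Q-1|\le2\beta$, and Jensen's inequality gives $1/Q\le\sum_k\bar q_ke^{-\Delta_k}\le1+2\beta$. Since $q_k=\bar q_ke^{\Delta_k}/Q$,

$$
|q_k-\bar q_k|\le(1+2\beta)\,\bar q_k\big(|e^{\Delta_k}-1|+2\beta\big).
$$

It follows that $\|q-\bar q\|_1\le4\beta(1+2\beta)$ and $|a-\bar a|\le\sum_kc_k|q_k-\bar q_k|\le4\bar a\beta(1+2\beta)$. Now

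$$
w_k(t)-w_k(\bar t)=c_k(q_k-\bar q_k)+(a-\bar a)q_k+\bar a(q_k-\bar q_k).
$$

Applying Jensen's inequality to $\beta^2$ and $\beta^4$, we get

$$
\Big(\sum_k|w_k(t)-w_k(\bar t)|\Big)^2\le144\,\bar a^2(2\beta^2+8\beta^4)\le1440\,\bar a^2\sum_{k:\Delta_k\ne0}\mu_ke^{4|\Delta_k|}.
$$

Sum over the rows and use (8). This gives $\|w(t)-\bar w_j\|^2\le360e^{-8-8j}\|\bar w_j\|^2$, so $\|w(t)-\bar w_j\|\le\frac12e^{-4j}\|\bar w_j\|$. In particular $\|\bar w_j\|\le2\|w(t)\|\le2V$, and the second assertion follows. ∎

**Lemma A.6.** Fix a row $i$, arrays $t,t'$ and a number $\Lambda\ge1$. Let $\tau_k=\min\{1,|t(i,k)-t'(i,k)|\}$. Write $a,w$ and $a',w'$ for the quantities of row $i$ at $t$ and $t'$. Then

$$
|\varphi_i(\mathfrak s(t_i))-\varphi_i(\mathfrak s(t'_i))|\le\Lambda\sum_k(w_k+w'_k)\tau_k+(a-\Lambda a')_++(a'-\Lambda a)_+ .
$$

*Proof.* Let $q,q'$ be the two softmax vectors and let $\Delta=t_i-t_i'$. We have $q_k-q'_k=\sum_l(q_kq'_l-q'_kq_l)$, and

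$$
|q_kq'_l-q'_kq_l|=(q_kq'_l+q'_kq_l)\tanh\frac{|\Delta_k-\Delta_l|}2\le(q_kq'_l+q'_kq_l)(\tau_k+\tau_l).
$$

Multiplying by $c_{ik}$ and summing,

$$
\sum_kc_{ik}|q_k-q'_k|\le\sum_kc_{ik}(q_k+q'_k)\tau_k+\sum_l(aq'_l+a'q_l)\tau_l .
$$

In the last sum use $a\le\Lambda a'+(a-\Lambda a')_+$ and the same inequality with $a$ and $a'$ exchanged. ∎

### A.4 Proof of Theorem 4.2

We must show that

$$
\mathbb E\max_t\sum_i\sigma_i\varphi_i(\mathfrak s(t_i))\le C\sqrt D\,V. \tag{10}
$$

If $D=0$, then $T$ is a single point by (6), and (10) is trivial. For any fixed $t'\in T$ we have $|\varphi_i(\mathfrak s(t_i))-\varphi_i(\mathfrak s(t'_i))|\le a_i(t)+a_i(t')$. So the left side of (10) is always at most $\sqrt N\,V$, which settles the case $D\ge N/256$.

In the remaining case, let $J\ge0$ be the largest integer with $2^{-J}>16\sqrt{D/N}$. Then $2^{-J}\le32\sqrt{D/N}$.

**Step 1: brackets.** For each $t$ and $0\le j\le J$, fix $u_j$ and $\bar w_j$ as in Lemma A.5. The *cells* of level $j\le J$ are the classes of arrays $t$ that share $(u_0,\dots,u_j)$. There are at most $\exp(CDe^{2j})$ of them. The cells of level $J+1$ are the singletons. Define

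$$
w_j^\pm=e^{\pm12\cdot2^{-j}}w(u_j)\quad(0\le j\le J),\qquad w_{J+1}^\pm=w(t),
$$

$$
v_0=w_0^+,\qquad v_j=(w_j^+-w_{j-1}^+)_++(w_{j-1}^--w_j^-)_+\quad(1\le j\le J+1).
$$

As a function of $t$, the array $v_j$ is constant on each cell of level $j$. Telescoping gives, for $0\le j\le J$,

$$
w_j^--\sum_{l>j}v_l\le w(t)\le w_j^++\sum_{l>j}v_l . \tag{11}
$$

In particular $w(t)\le\sum_{l\ge0}v_l$.

For $1\le j\le J$, put $A_j=e^{16\cdot2^{-j}}\le e^8$. Lemma A.5 gives

$$
w_j^+\le A_j\bar w_j,\qquad w_{j-1}^+\ge A_j\bar w_{j-1},\qquad w_j^-\ge\bar w_j/A_j,\qquad w_{j-1}^-\le\bar w_{j-1}/A_j .
$$

Hence $v_j\le e^8|\bar w_j-\bar w_{j-1}|$. Also $v_0\le e^{16}\bar w_0$, and $w_J^-\le\bar w_J\le w_J^+$ gives $v_{J+1}\le|w(t)-\bar w_J|$. Let $b_j(t)\in\mathbb R_+^N$ be the vector of row sums of $v_j$. By Lemma A.5,

$$
\|b_j(t)\|_2=\|v_j\|\le Ce^{-4j}V\qquad(0\le j\le J+1). \tag{12}
$$

**Step 2: increments.** Let $t\ne t'$, and let $j_*\le J$ be the last level at which they share a cell. Put $j_*=-1$ if there is none. Take $\Lambda=e^{24}$, so that $w_j^+\le\Lambda w_j^-$. Then

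$$
w(t)-\Lambda w(t')\le\Lambda\sum_{j>j_*}\big(v_j(t)+v_j(t')\big).
$$

This follows from (11) at level $j_*$, or from $w(t)\le\sum_jv_j(t)$ when $j_*=-1$. The same inequality holds with $t$ and $t'$ exchanged.

Summing these two inequalities along row $i$ bounds the two positive parts in Lemma A.6. We bound the first term of that lemma using $w\le\sum_jv_j$. The result is

$$
|\varphi_i(\mathfrak s(t_i))-\varphi_i(\mathfrak s(t'_i))|\le2\Lambda\Big[\sum_{j\le j_*}\sum_kv_j(t)_{ik}\tau_k+\sum_{j>j_*}\big(b_{ji}(t)+b_{ji}(t')\big)\Big]. \tag{13}
$$

**Step 3: comparison.** For each level $j$, row $i$ and cell of level $j$, draw three variables, all independently:

- a label $\kappa$ with law proportional to row $i$ of $v_j$ (arbitrary if that row is zero);
- a frequency $\omega$, uniform on $[0,1]$;
- a phase $\theta$, uniform on $[0,2\pi]$.

For $t$ in that cell, put

$$
\xi_{ji}(t)=b_{ji}(t)\cos\big(\omega\,t(i,\kappa)+\theta\big).
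$$

For real $x,x'$ with $\Delta=|x-x'|$,

$$
\mathbb E|\cos(\omega x+\theta)-\cos(\omega x'+\theta)|=\frac4\pi\,\mathbb E\Big|\sin\frac{\omega\Delta}2\Big|\ge\frac2{\pi^2}\min\{1,\Delta\}.
$$

For $\Delta\le\pi$ the inequality follows from $\sin(\omega\Delta/2)\ge\omega\Delta/\pi$. For $\Delta>\pi$ it follows from $\mathbb E\sin^2(\omega\Delta/2)\ge\frac12-\frac1{2\pi}$. Therefore

$$
\mathbb E|\xi_{ji}(t)-\xi_{ji}(t')|\ge\frac2{\pi^2}\sum_kv_j(t)_{ik}\tau_k\qquad(j\le j_*).
$$

For $j>j_*$ the two variables are independent and centered, so

$$
\mathbb E|\xi_{ji}(t)-\xi_{ji}(t')|\ge\max\{\mathbb E|\xi_{ji}(t)|,\mathbb E|\xi_{ji}(t')|\}\ge\frac{b_{ji}(t)+b_{ji}(t')}\pi .
$$

Thus the right side of (13) is at most $\pi^2\Lambda\sum_j\mathbb E|\xi_{ji}(t)-\xi_{ji}(t')|$.

Draw further independent levels $I_i$ with $\mathbb P(I_i=j)=2^{-j-1}$ for $j\ge0$. Lemma A.1 applies with $\psi_i(t)=\varphi_i(\mathfrak s(t_i))$ and

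$$
\xi_i=\pi^2\Lambda\sum_{j=0}^{J+1}2^{j+1}\mathbf 1\{I_i=j\}\,\xi_{ji}.
$$

Split the maximum over the levels, and remove the indicators by scalar contraction. This gives

$$
\mathbb E\max_t\sum_i\sigma_i\varphi_i(\mathfrak s(t_i))\le C\sum_{j=0}^{J+1}2^jX_j,\qquad X_j=\mathbb E\max_t\sum_i\sigma_i\xi_{ji}(t). \tag{14}
$$

**Step 4: summation.** Fix $j\le J$ and condition on all the labels, frequencies and phases. For a cell $A$ of level $j$ with row sums $b$, let $Y_A=\max_{t\in A}\sum_i\sigma_i\xi_{ji}(t)$.

The map $x\mapsto\cos(\omega x+\theta)$ is $1$-Lipschitz, so scalar contraction and Lemma A.2 give $\mathbb E_\sigma Y_A\le\sqrt D\|b\|_2$. Flipping $\sigma_i$ changes $Y_A$ by at most $2b_i$. By the bounded differences inequality, $Y_A-\mathbb E_\sigma Y_A$ is sub-Gaussian with variance proxy $\|b\|_2^2$. The maximal inequality for sub-Gaussian variables, the count of cells and (12) now give

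$$
X_j\le Ce^{-4j}V\big(\sqrt D+\sqrt{De^{2j}}\big)\le Ce^{-3j}\sqrt D\,V .
$$

At the last level,

$$
2^{J+1}X_{J+1}\le2^{J+1}\max_t\|b_{J+1}(t)\|_1\le C2^{-J}\sqrt N\,V\le C\sqrt D\,V .
$$

Substituting in (14) proves (10). Dividing by $N$ gives (4). ∎

## Appendix B. Statistical learning bounds

We first check that the Wasserstein loss satisfies the hypothesis of Theorem 4.2. For $p=1$ this uses the weighted total variation bound [15, Theorem 6.15]. That bound is also used in [1], where the weights are then replaced by $C_M$.

**Lemma B.1.** Let $c(y)=My$ if $p=1$, and $c(y)_k=\max_{l\in\operatorname{supp}y}M_{kl}$ if $p>1$. For all $q,q'\in\Delta^K$,

$$
|W_p^p(q,y)-W_p^p(q',y)|\le\sum_kc(y)_k|q_k-q'_k|,\qquad\langle c(y),q\rangle\le2^{p-1}\big(W_p^p(q,y)+\mathrm{sp}(y)\big).
$$

*Proof.* Let $(\kappa,\kappa'')$ be an optimal coupling of $q$ and $y$.

Suppose $p=1$. Leave the mass $\min(q,q')$ in place and route the rest through a label $l$. This shows that $W_1(q,q')\le\sum_kd(k,l)|q_k-q'_k|$. Averaging over $l\sim y$ and using the triangle inequality for $W_1$ gives the first claim. For the second, take expectations in $d(\kappa,l)\le d(\kappa,\kappa'')+d(\kappa'',l)$, with $l\sim y$ independent of the coupling.

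Suppose $p>1$. Adjoin $\kappa'\sim q'$, maximally coupled with $\kappa$. Then

$$
W_p^p(q',y)\le\mathbb EM_{\kappa'\kappa''}\le W_p^p(q,y)+\sum_kc(y)_k(q'_k-q_k)_+ ,
$$

and the first claim follows by symmetry. For the second, take expectations in $c(y)_\kappa\le2^{p-1}(M_{\kappa\kappa''}+\mathrm{sp}(y))$. ∎

We use the following form of Talagrand's inequality [16]; see also [13].

**Theorem B.2.** Let $\mathcal F$ be a class of functions with values in $[-1,1]$ and variances at most $v$. Let $\Phi=\sup_{f\in\mathcal F}(\mathbb Ef-\hat{\mathbb E}f)$. For every $x>0$, with probability at least $1-e^{-x}$,

$$
\Phi\le2\,\mathbb E\Phi+C\big(\sqrt{vx/N}+x/N\big).
$$

*Proof of Theorem 4.1.* We may assume $\mathfrak L_N<\infty$ and, by rescaling the metric, $C_M=1$. For $r\ge\varepsilon^2$ let

$$
\mathcal H_r=\{h\in\mathcal H:R(h)\le L^*+r\},\qquad\Psi(r)=\mathbb E\sup_{h\in\mathcal H_r}\frac1N\sum_i\sigma_i\ell_h(x_i,y_i).
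$$

On $\mathcal H_r$ we have $\mathbb E\ell_h^2\le\rho_{\mathcal H}^2+r$. Squaring is $2$-Lipschitz on $[0,1]$, so symmetrization and scalar contraction give

$$
\mathbb E\sup_{h\in\mathcal H_r}\hat{\mathbb E}\ell_h^2\le\rho_{\mathcal H}^2+r+4\Psi(r).
$$

Apply Theorem 4.2 conditionally on the sample, with $\mathcal G=\mathcal H_r$ and $c_i=c(y_i)$. By Lemma B.1 and the inequalities of Minkowski and Jensen,

$$
\Psi(r)\le C\varepsilon\Big(\rho_Y+\sqrt{\rho_{\mathcal H}^2+r+4\Psi(r)}\Big).
$$

Solving for $\Psi(r)$,

$$
\Psi(r)\le C\big(\varepsilon\rho+\varepsilon\sqrt r+\varepsilon^2\big). \tag{15}
$$

Fix $h_0\in\mathcal H_{\varepsilon^2}$ and let $\Phi_r=\sup_{h\in\mathcal H_r}(\mathbb E-\hat{\mathbb E})(\ell_h-\ell_{h_0})$. Symmetrization gives $\mathbb E\Phi_r\le2\Psi(r)$. The functions $\ell_h-\ell_{h_0}$ take values in $[-1,1]$ and have variances at most $2(\rho_{\mathcal H}^2+r)$.

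Let $r_m=2^mC_1(\varepsilon\rho+\varepsilon^2)$, with $C_1\ge1$ to be chosen. For each $m\ge1$, apply Theorem B.2 to $\Phi_{r_m}$ with $x=\log(1/\delta)+m\le mN\varepsilon^2$. By (15) and a union bound, with probability at least $1-\delta$, every $m\ge1$ satisfies

$$
\varepsilon^2+\Phi_{r_m}\le Cm(\varepsilon\rho+\varepsilon^2)+C\varepsilon\sqrt{mr_m}\le Cr_m\Big(\frac{m2^{-m}}{C_1}+\sqrt{\frac{m2^{-m}}{C_1}}\Big).
$$

Choose the universal constant $C_1$ so that the right side is at most $r_m/2=r_{m-1}$.

On this event, suppose that $R(\hat h)-L^*\in(r_{m-1},r_m]$ for some $m\ge1$. Since $\hat{\mathbb E}\ell_{\hat h}\le\hat{\mathbb E}\ell_{h_0}$, we get $R(\hat h)-L^*\le\varepsilon^2+\Phi_{r_m}\le r_{m-1}$, a contradiction. Hence $R(\hat h)-L^*\le r_0$. The second inequality in (3) follows from (2). ∎

*Proof of Proposition 4.3.* Fix pairs $(x_i,k_i)$, and let $n_k$ be the number of indices with $k_i=k$. The unnormalized Rademacher average in Definition 3.1 is at most the sum of the averages of these $K$ groups.

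The proof of Lemma A.2 applies to any scalar class. Applied to coordinate $k$, it bounds the average of group $k$ by $\sqrt{8Nn_k}\,\bar{\mathfrak R}_N$. These bounds sum to at most $\sqrt{8K}\,N\bar{\mathfrak R}_N$.

Alternatively, cut each group into blocks of size at most $n=\lceil N/K\rceil$. There are at most $N/n+\min(K,N)\le3N/n$ blocks, and each contributes at most $n\bar{\mathfrak R}_n$.

For linear scores, the Cauchy–Schwarz and Jensen inequalities bound the unnormalized average by

$$
B\Big(\sum_k\mathbb E\Big\|\sum_{i:k_i=k}\sigma_ix_i\Big\|^2\Big)^{1/2}\le B\sqrt N.\qquad∎
$$

## Appendix C. Connection with multiclass classification

*Proof of Proposition 4.4.* Let $q=\hat h(x)$. The only transport plan from $q$ to the one-hot label $y$ sends all mass to $\kappa$. By the triangle inequality and the definition of $\hat\kappa$,

$$
d(\hat\kappa,\kappa)\le\sum_lq_l\,d(l,\hat\kappa)+\sum_lq_l\,d(l,\kappa)\le2\sum_lq_l\,d(l,\kappa)=2W_1(q,y).
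$$

Since $\rho_Y=0$, Theorem 4.1 and the arithmetic–geometric mean inequality give $R(\hat h)\le\frac32L^*+C\,C_M\varepsilon^2$. Take expectations in the display. ∎

## Appendix D. Lower bounds

*Proof of Proposition 5.1.* Both parts use the following classes. Let $\mathcal X=\{0,1,\dots,n\}$. Choose a label $\kappa_0$ and labels $\kappa_1,\dots,\kappa_n$, not necessarily distinct, at distance $C_M$ from $\kappa_0$.

For $\zeta\in\{\pm1\}^n$, the function $f_\zeta$ always gives score $0$ to $\kappa_0$. At an input $x\ge1$ it gives score $b+\gamma\zeta_x$ to $\kappa_x$. All other scores equal $-B$. If the pair $(x,\kappa_x)$ occurs $n_x$ times in Definition 3.1, the unnormalized average is at most $\gamma\sum_x\sqrt{n_x}$. Hence

$$
\mathfrak L_N\le\gamma\min\{1,\sqrt{n/N}\}.
$$

We compute in the limit $B\to\infty$. The class is finite and the estimates below have slack, so one sufficiently large finite $B$ works for all learning rules.

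(a) We use Assouad's method. Take $n=m$, $b=0$, $\gamma=1$ and $\theta=\frac1{10}\sqrt{m/(\beta N)}\le\frac1{10}$. Under the distribution indexed by $\zeta$, the input $0$ has probability $1-\beta$ and label $\kappa_0$. Each input $x\ge1$ has probability $\beta/m$. Its label is $\kappa_x$ with probability $(1+\theta\zeta_x)/2$ and $\kappa_0$ otherwise.

For a prediction $q$ at $x\ge1$, let

$$
g=\frac1{C_M}\sum_kq_k\big(d(k,\kappa_0)-d(k,\kappa_x)\big)\in[-1,1].
$$

Since $d(k,\kappa_0)+d(k,\kappa_x)\ge C_M$, the conditional risk of $q$ is at least $\frac{C_M}2(1-\theta\zeta_xg)$. The predictor $\mathfrak s\circ f_\zeta$ has conditional risk $\frac{C_M}2(1-\theta\tanh\frac12)$ at $x\ge1$, and zero at $x=0$. In particular $L^*\le\beta C_M/2$.

The laws of the sample under two values of $\zeta$ that differ only at $x$ have Kullback–Leibler divergence

$$
\frac{N\beta}m\,\theta\log\frac{1+\theta}{1-\theta}\le\frac{3N\beta\theta^2}m=0.03 .
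$$

By Pinsker's inequality their total variation distance is below $1/8$. So, for uniform $\zeta$, the learner's value of $g$ at $x$ satisfies $\mathbb E[\zeta_xg]\le1/8$. The excess risk, averaged over $\zeta$, is then at least

$$
\frac{\beta\theta C_M}2\Big(\tanh\frac12-\frac18\Big)\ge\frac{\sqrt\beta\,C_M\lambda}{60}.
$$

(b) Take $n=2N$, $\gamma=\lambda$ and $e^b=\beta/6$. Let $x$ be uniform on $\{1,\dots,2N\}$ and let $y=\mathfrak s(f_\zeta(x))$, so that $L^*=0$.

The label puts mass $q_\pm=e^{b\pm\lambda}/(1+e^{b\pm\lambda})$ on $\kappa_x$, according to the sign of $\zeta_x$, and the rest on $\kappa_0$. Its spread is at most $2q_+C_M\le\frac e3\beta C_M$. By the mean value theorem,

$$
q_+-q_-\ge\frac{2\lambda e^{b-1}}{(1+e^{b+1})^2}\ge\frac{\beta\lambda}{20}.
$$

Let $\zeta$ be uniform. With probability at least $1/2$ the test input is absent from the sample, and then $\zeta_x$ is independent of the prediction. The two possible labels are at distance $C_M(q_+-q_-)$, so by the triangle inequality the conditional expected loss is at least half of this. The average risk is therefore at least $\beta C_M\lambda/80$. ∎

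**Dependence on the complexity of a coordinate.** In part (a), take the $0$–$1$ metric, $\beta=1$, $m=K-1\le N$ and distinct labels $\kappa_x$. This adapts an example of [5]. Every rule has expected excess risk at least $\frac1{100}\sqrt{(K-1)/N}$ for some $\zeta$.

Each coordinate of the scores depends on $\zeta$ at no more than one input. So $\bar{\mathfrak R}_N\le1/\sqrt N$, and the Rademacher complexity of each coordinate under the input distribution is at most $1/\sqrt{(K-1)N}$. A bound of the form (1) therefore needs a factor of order $\sqrt K$ with the first complexity, and of order $K$ with the second.

**Sup-norm Lipschitz losses.** Let the $K=2^m$ labels be the subsets of $\mathcal X=[m]$. For $A\subseteq[m]$, let $f^A(x)$ give score $B\,\mathbf 1\{x\in A\}$ to the label $A$ and zero to every other label. As functions of input–label pairs, the $f^A$ have disjoint supports. Bounding the maximum of their signed sums by the Euclidean norm gives $\mathfrak L_N\le B/\sqrt N$.

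The multiclass logistic loss is $2$-Lipschitz in the sup norm. With true label $\emptyset$, its value at $f^A(x)$ is within $\log K$ of $B\,\mathbf 1\{x\in A\}$. On a sample containing each input equally often, its Rademacher complexity is therefore at least $B\sqrt{m/(8N)}-\log K$, by Khintchine's inequality. Letting $B\to\infty$ shows that a contraction inequality in terms of $\mathfrak L_N$, valid for all sup-norm Lipschitz losses, must lose a factor of order at least $\sqrt{\log K}$.
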